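\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[UKenglish]{babel}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\renewcommand*{\vec}[1]{\bm{#1}}
\newcommand*{\size}[1]{\lvert{#1}\rvert}
\newcommand{\rx}{\mathsf{x}}
\newcommand{\ry}{\mathsf{y}}
\newcommand{\rz}{\mathsf{z}}
\newcommand{\sel}{\mathrm{sel}}

\title{On the cost of ordering cuts in LK}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The language of the grammar that Afshari, Hetzl and Leigh attach to an LK-proof with prenex $\Pi_2/\Sigma_2$ cuts can change when two cuts are permuted. We ask whether some order of the cuts is always efficient, and show that the answer is no. For each such proof $\pi$ of a prenex $\Sigma_1$ sequent we define a Herbrand set $K(\pi)$ that is invariant under all cut permutations. It has at most $2^{N^{h+1}}$ elements, where $N$ is the number of existential inferences and $h$ is the depth to which the $\Pi_2$ cuts depend on one another. The exponent $h+1$ is optimal. We then give proofs with $h=1$ and $O(n^2)$ inferences for which $K(\pi)$ has $2^{O(n\log n)}$ elements, while every cut-free proof reachable by Gentzen's reductions, under any strategy, has at least $2^{2^n-1}$ distinct instances.
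\end{abstract}

%%=========================
\section{Introduction}\label{sec:intro}
%%=========================
A cut-free proof of an existential statement displays a \emph{Herbrand set}, a finite set of instances whose disjunction is a tautology. A proof with cuts describes such a set only implicitly, and it need not describe just one. Cut reduction can lead from a single proof to non-elementarily many Herbrand sets~\cite{BH11}, although for simple proofs with $\Pi_1$ cuts all non-erasing reductions agree~\cite{HS13}.

Proof grammars compute Herbrand sets without carrying out the reductions. They were developed for $\Pi_1$ cuts in~\cite{Het12}, for $\Pi_2$ cuts in~\cite{AHL15,AHL16} and for all prenex cuts in~\cite{AHL20}, and have recently been recast as a functional interpretation~\cite{Enq26}. Our starting point is an observation of Afshari, Hetzl and Leigh~\cite[Lemma~4.2]{AHL16}. If one sub-proof supplies two $\Pi_2$ cut formul\ae, then permuting the two cuts can replace the language $L(\pi)$ of the grammar by an incomparable one. Their main theorem excludes this permutation. A sub-proof that supplies $n$ such formul\ae{} can be completed in $n!$ ways, all expressing the same argument. What does it cost to choose one of them, and is there always a good choice?

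The asymmetry behind this question is familiar from the infinite pigeonhole principle, whose computational readings give one colour priority over another; see Coquand~\cite{Coq95}, Urban~\cite{Urb00} and Ratiu and Trifonov~\cite{RT12}. The last of these compares the complexity of two particular extracted programs. The concurrent games of Alcolei, Clairambault, Hyland and Winskel~\cite{ACHW18} compose without such priorities, but may produce infinite strategies. Upper bounds for cut elimination have been refined by counting quantifier alternations~\cite{Ger05}, and bounds for the interaction of two strategies by their backtracking level~\cite{Asc17}.

In this paper we extract a finite Herbrand set $K(\pi)$ without ordering the cuts. Like $L(\pi)$, it is computed from the quantifier inferences of $\pi$ and involves no propositional reasoning. The difference is that a witness, once obtained, is stored until a parameter of the formula it witnesses changes. Storing witnesses is an idea from Hilbert's $\varepsilon$-substitution method~\cite{HB39} and from learning-based realisability~\cite{AB10}. Here it leads to a bound in terms of the \emph{dependency depth} of $\pi$, defined in Section~\ref{sec:registers}. Roughly, this is the length of the longest sequence of $\Pi_2$ lemmas in which each is applied to arguments that depend on the argument of the one before.

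Our main results are the following. Proofs are regular, their end-sequents are prenex $\Sigma_1$, and their cut formul\ae{} are prenex $\Pi_2$ or $\Sigma_2$. Blocks of quantifiers and arbitrary contractions are allowed.

\begin{theorem}\label{thm:upper}
Let $\pi$ be a proof with $N$ existential inferences and dependency depth $h$. Then $K(\pi)$ is a Herbrand set for the end-sequent of $\pi$, and
\[
  \size{K(\pi)}\le 2^{N^{h+1}}.
\]
Neither $K(\pi)$ nor $h$ changes when a cut is permuted with another inference, in particular with another cut.

For all $h\ge0$ and $k\ge1$ there is a proof of dependency depth at most $h$, with $N\le 6k(h+1)$, whose end-sequent has no Herbrand set with fewer than $2^{k^{h+1}}$ elements.
\end{theorem}

So at bounded depth any number of $\Pi_2$ cuts costs a single exponential. Cut reduction cannot attain this bound, even at depth one and with a free choice of every step.

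\begin{theorem}\label{thm:lower}
For every $n\ge1$ there is a weakening-free proof $\pi$ of dependency depth $1$, with $O(n^2)$ inferences and $n$ cuts, such that the following hold for every order of the cuts.
\begin{enumerate}
\item $K(\pi)$ has $2^{O(n\log n)}$ elements, and its terms have height at most $n+1$.
\item If $\psi$ is a cut-free proof obtained from $\pi$ by any sequence of the reductions in Section~\ref{sec:LK}, then the Herbrand set of $\psi$ has at least $2^{2^n-1}$ elements and contains a term of height at least $2^n-1$.
\end{enumerate}
\end{theorem}

Consequently, no method of extraction that covers the Herbrand set of even one normal form, as proof grammars are designed to do, can satisfy the bound of Theorem~\ref{thm:upper}. For $L(\pi)$ itself this is a short computation (Section~\ref{sec:family}). The work lies in controlling all reduction sequences, including those excluded in~\cite{AHL16}. Larger gaps between particular cut elimination procedures are known~\cite{BL11}. The gap in Theorem~\ref{thm:lower} holds for all strategies at once, and the small Herbrand set is guaranteed by the quantifier structure of the given proof alone.

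%%=========================
\section{The system LK}\label{sec:LK}
%%=========================
We use the one-sided calculus of~\cite{AHL16}, leaving exchange implicit. The axioms are $A,\bar A$ for atomic $A$, where the bar denotes the de Morgan dual. The rules are
\begin{gather*}
\frac{A,B,\Gamma}{A\lor B,\Gamma}\,\lor\qquad
\frac{A,\Gamma\quad B,\Delta}{A\land B,\Gamma,\Delta}\,\land\qquad
\frac{A(\alpha),\Gamma}{\forall x A(x),\Gamma}\,\forall\qquad
\frac{A(t),\Gamma}{\exists x A(x),\Gamma}\,\exists
\\[1ex]
\frac{\Gamma}{A,\Gamma}\,\mathsf w\qquad
\frac{A,A,\Gamma}{A,\Gamma}\,\mathsf c\qquad
\frac{A,\Gamma\quad \bar A,\Delta}{\Gamma,\Delta}\,\mathsf{cut}.
\end{gather*}
We call $t$ the \emph{witness} and $\alpha$ the \emph{eigenvariable} of the inference. Proofs are \emph{regular}: each eigenvariable is used by one inference only and occurs, in formul\ae{} or witnesses, only above it. Other free variables are treated as constants. The eigenvariables of a sub-proof are those of its inferences.

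End-sequents consist of sentences $\exists\vec z_0G_0,\dots,\exists\vec z_pG_p$ with non-empty blocks $\vec z_j$ and quantifier-free $G_j$. A \emph{Herbrand set} for this sequent is a finite set of pairs $(j,\vec t)$, with $\vec t$ a tuple of closed terms, such that the disjunction of the formul\ae{} $G_j(\vec t)$ is a tautology. Constants and variables have height $0$.

A cut is either quantifier-free or has cut formul\ae{}
\[
  \forall\vec x\,\exists\vec y\,A(\vec x,\vec y)
  \qquad\text{and}\qquad
  \exists\vec x\,\forall\vec y\,\bar A(\vec x,\vec y)
\]
with $A$ quantifier-free and $\vec y$ non-empty. The sub-proof ending in the first formula is the \emph{server} of the cut, and the other is its \emph{client}. The cut is \emph{alternating} if $\vec x$ is non-empty and \emph{plain} otherwise.

A quantifier inference \emph{belongs to} a formula occurrence if its principal formula is that occurrence or an ancestor of it. It belongs to a cut if it belongs to one of the two cut formul\ae. Consider an $\exists$-inference whose auxiliary formula does not begin with $\exists$. Following its descendants, we collect one witness for each variable of its block. These form the \emph{tuple} of the inference. Such an inference is
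\begin{itemize}
\item an \emph{instance} if it belongs to a formula of the end-sequent;
\item a \emph{question} of a cut $C$ if it belongs to the cut formula of the client of $C$;
\item an \emph{answer} of $C$ if it belongs to the cut formula of the server of $C$.
\end{itemize}
The Herbrand set $H(\psi)$ of a cut-free proof $\psi$ consists of the pairs $(j,\vec t)$ where $\vec t$ is the tuple of an instance of the $j$-th formula.

The reductions are those of~\cite[Figure~2]{AHL16}. Each may be applied to any cut, on either side.
\begin{description}
\item[Axiom.] A cut against an axiom is removed.
\item[Boolean.] A cut on principal formul\ae{} $A\land B$ and $\bar A\lor\bar B$ is replaced by cuts on $A$ and $B$.
\item[Quantifier.] If the cut formul\ae{} are principal in a $\forall$-inference with eigenvariable $\alpha$ and an $\exists$-inference with witness $t$, these inferences are removed, $t$ is substituted for $\alpha$, and the cut is made on the auxiliary formul\ae.
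\item[Weakening.] If a cut formula is principal in a weakening, the other premise is erased and its side formul\ae{} are introduced by weakening.
\item[Permutation.] A cut is moved above a unary or binary inference, possibly another cut, of which the cut formula is a side formula.
\item[Contraction.] Suppose one cut formula of a cut $C$ is principal in a contraction, and let $\rho$ be the sub-proof of the other premise. The contraction and $C$ are replaced by cuts $C_1$ and $C_2$, one for each auxiliary formula, against copies $\rho\theta_1$ and $\rho\theta_2$. The duplicated side formul\ae{} are then contracted. Here $\theta_1$ and $\theta_2$ rename the eigenvariables of $\rho$ apart and fix all other variables.
\end{description}
A \emph{reduct} of $\pi$ is a proof obtained from $\pi$ by finitely many reductions, and a \emph{normal form} is a cut-free reduct.

For an inference $I$ that survives a contraction reduction and $k\in\{1,2\}$, let $I^k$ be the copy of $I$ in $\rho\theta_k$ if $I$ lies in $\rho$, and $I$ itself otherwise. The next lemma follows directly from the description of the reduction, since eigenvariables of $\rho$ do not occur outside $\rho$.

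\begin{lemma}\label{lem:copy}
In a contraction reduction, let $I$ be a quantifier inference and $k\in\{1,2\}$.
\begin{enumerate}
\item The witness, eigenvariable or tuple of $I^k$ is obtained from that of $I$ by applying $\theta_k$.
\item If $I$ belongs to a cut $D\ne C$, then $I^k$ belongs to $D^k$. If $I$ belongs to an auxiliary formula of a surviving inference $J$, then $I^k$ belongs to the corresponding formula of $J^k$.
\item Suppose $I$ belongs to $C$. If $I$ lies in $\rho$, then $I^k$ belongs to $C_k$. Otherwise $I$ belongs to one of $C_1$ and $C_2$.
\end{enumerate}
\end{lemma}

%%=========================
\section{Proof machines}\label{sec:machines}
%%=========================
To a proof $\pi$ we associate a non-deterministic machine whose registers hold tuples of closed terms. Informally, a client writes a question into a register of the cut, the server reads it through its eigenvariables, and the server's answer is written into a register reserved for that question.

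As an example, suppose one sub-proof serves two cuts $C$ and $D$, and its answers depend on both questions. If $D$ is the lower cut, the grammar of~\cite{AHL16} treats everything in the server of $D$ as one function, so each new question at $D$ restarts the client of $C$. But the answers which that client has already received are still correct, provided its questions have not changed. The machine keeps them.

\subsection{Registers and dependencies}\label{sec:registers}
We give each plain cut one \emph{formal} question, with the empty tuple. The tuple of a question $e$ is written $\vec r_e$. The machine has a register $\rx_C$ for each alternating cut $C$ and a register $\ry_e$ for each question $e$, formal or not.

Each eigenvariable \emph{reads} one component of one register. Its inference belongs to some cut $C$. If that inference introduces $\forall x_l$, the variable reads the $l$-th component of $\rx_C$. If it introduces $\forall y_l$, the variable reads the $l$-th component of $\ry_e$, where $e$ is the question through which the principal formula descends (the formal question if $C$ is plain). Several eigenvariables may read the same component.

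For a question $e$ of $C$, let $P(e)$ be the set of registers read by the eigenvariables that occur in $\vec r_e$ or in the cut formul\ae{} of $C$. The \emph{dependency graph} has the registers as vertices. For each such $e$ and each $\rz\in P(e)$ it has the edge $\rz\to\ry_e$ and, if $C$ is alternating, the edge $\rz\to\rx_C$. Note that the tuples of answers contribute no edges.

\begin{lemma}\label{lem:acyclic}
The dependency graph is acyclic.
\end{lemma}
\begin{proof}
Place $\rx_C$ at the last sequent of the server of $C$. Place $\ry_e$ at the premise of the inference $e$, or at the last sequent of the client if $e$ is formal. The inference of an eigenvariable lies above the place of the register it reads. So by regularity every $\rz\in P(e)$ is placed strictly below $\ry_e$. List the sequents of $\pi$ in pre-order, starting at the root and visiting the client of each cut before its server. Then $\rz$ precedes $\ry_e$, and $\ry_e$ precedes $\rx_C$ when $e$ is a question of an alternating cut $C$. Thus all edges point forwards.
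\end{proof}

The \emph{level} of an alternating cut $C$ is the largest number of $\rx$-registers on a path that ends in $\rx_C$. The \emph{dependency depth} of $\pi$ is the largest level of an alternating cut, or $0$ if there is none. It is at most the number of alternating cuts. We shall use the following fact about a question $e$ of an alternating cut $C$:
\begin{equation}\label{eq:level}
\text{if there is a path from $\rx_D$ to $\ry_e$, then $D$ has smaller level than $C$.}
\end{equation}
Indeed, the last edge of such a path can be redirected to $\rx_C$.

\subsection{Transition rules}
A \emph{state} $\eta$ fills some of the registers with tuples of closed terms, and names a \emph{pending} question of $C$ for each filled $\rx_C$. For a tuple or formula $M$ we say that $M\eta$ is \emph{defined} if all eigenvariables in $M$ read filled registers. In that case $M\eta$ is the result of substituting the values they read. A question $e$ is \emph{open} if all registers in $P(e)$ are filled and $\ry_e$ is empty.

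A \emph{run} starts with all registers empty and proceeds by the following moves.
\begin{description}
\item[Ask.] If $C$ is alternating, $\rx_C$ is empty and $e$ is an open question of $C$, fill $\rx_C$ with $\vec r_e\eta$ and make $e$ pending.
\item[Store.] If $C$ is plain, its question $e$ is open, and $\vec s$ is the tuple of an answer of $C$ with $\vec s\eta$ defined, fill $\ry_e$ with $\vec s\eta$.
\item[Reply.] If $e$ is pending at $C$, and $\vec s$ is the tuple of an answer of $C$ with $\vec s\eta$ defined, fill $\ry_e$ with $\vec s\eta$. Then empty $\rx_C$ and every register reachable from it in the dependency graph.
\end{description}
By \eqref{eq:level}, a reply does not empty the register it has just filled. Whenever a register in $P(e)$ is emptied, so are $\ry_e$ and the $\rx$-register of the cut of $e$, if it has one. Induction on runs therefore gives two invariants, the first of which ensures that no move overwrites a filled register.
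\begin{itemize}
\item[(I1)] If $e$ is pending at $C$, then $e$ is open and $\rx_C$ holds $\vec r_e\eta$.
\item[(I2)] If $\ry_e$ is filled, the registers in $P(e)$ are filled and have not changed since $\ry_e$ was last filled.
\end{itemize}

\subsection{Language}
Let $K(\pi)$ be the set of pairs $(j,\vec t\eta)$ where $\vec t$ is the tuple of an instance of the $j$-th formula of the end-sequent, $\eta$ is reached by a run, and $\vec t\eta$ is defined. If $\pi$ is cut-free then $K(\pi)=H(\pi)$.

\begin{lemma}\label{lem:invariant}
Permutations, axiom reductions and Boolean reductions change neither $K(\pi)$ nor the dependency depth.
\end{lemma}
\begin{proof}
The machine is determined by the quantified cuts, the quantifier inferences, and the relation of descent among these and the end-sequent. Permutations preserve these data. Since all formul\ae{} are prenex, the other two reductions act only on quantifier-free cuts and preserve the data as well.
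\end{proof}

\begin{lemma}\label{lem:size}
Every run is finite. If $\pi$ has $N$ existential inferences and dependency depth $h$, then $\size{K(\pi)}\le2^{N^{h+1}}$.
\end{lemma}
\begin{proof}
Let $q$ be the number of questions of alternating cuts. Given a finite run, let $a_l$ be the number of its replies at cuts of level at most $l$, so $a_0=0$. Let $e$ be a question of such a cut. Between two replies to $e$ the register $\ry_e$ must be emptied, and by \eqref{eq:level} this takes a reply at a cut of level at most $l-1$. Hence $a_l\le q(1+a_{l-1})$, which gives $1+a_h\le(q+1)^h$. Every other move fills a register and empties none. So the length of runs is bounded.

If there is no instance then $K(\pi)$ is empty, so assume there is one. Then $q+1\le N$. Cutting a run after each reply divides it into at most $N^h$ \emph{rounds}, of which the last contains no reply and may be empty. Label each ask with its question, and each store or reply with its answer. The \emph{record} of a round is the set of its labels, a set of $\exists$-inferences.

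The initial state and the record of a round determine its final state. To see this, take two rounds with the same initial state and record. Before the reply, each register is filled at most once and then keeps its value, and the label of a move determines which register it fills. By induction along the first round, moves with the same label read the same values in both rounds and so write the same value. The states before the reply therefore agree, including their pending questions. The reply, if there is one, is identified by the only answer of an alternating cut in the record.

An element of $K(\pi)$ is thus determined by the sequence of records of a run, with the relevant instance added to the last record. After padding with empty sets, there are at most $(2^N)^{N^h}$ such sequences.
\end{proof}

\begin{lemma}\label{lem:valid}
$K(\pi)$ is a Herbrand set for the end-sequent of $\pi$.
\end{lemma}
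\begin{proof}
Suppose a truth assignment to the closed atoms falsifies $G_j(\vec t)$ for all $(j,\vec t)\in K(\pi)$. Call a run \emph{sound} if, at each store and each reply, the formula $A(\vec r_e,\vec s)\eta$ is true, where $A$ is the matrix of the cut and $\eta$ is the state before the move. By Lemma~\ref{lem:size} there is a maximal sound run. Let $\eta$ be its last state. By (I2), whenever $\ry_e$ holds a tuple $\vec b$, the formula $A(\vec r_e,\vec b)\eta$ is true.

We climb from the root of $\pi$ to an axiom while maintaining two conditions.
\begin{itemize}
\item[(a)] The eigenvariables of all inferences passed so far read filled registers.
\item[(b)] All quantifier-free formul\ae{} of the current sequent are false under $\eta$.
\end{itemize}
By (a) and regularity, $\eta$ is defined on every formula and witness we meet. Both conditions hold at the root, and (b) fails at an axiom, so this gives a contradiction.

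At an alternating cut $C$ we enter the server if $\rx_C$ is filled, and the client otherwise. At a plain cut with question $e$ we enter the server if $\ry_e$ is empty, and the client otherwise. At a quantifier-free cut or a $\land$-inference we choose a premise whose auxiliary formula is false. The rules $\lor$, $\mathsf w$ and $\mathsf c$ preserve both conditions. It remains to check the quantifier inferences.

Suppose we pass a $\forall$-inference whose eigenvariable reads $\rx_C$. We are in the server of $C$, so $\rx_C$ is filled. The auxiliary formula is not quantifier-free.

Suppose the eigenvariable reads $\ry_e$, where $e$ is a question of $C$. We are in the client of $C$. If $C$ is plain, $\ry_e$ is filled by our choice at $C$. If $C$ is alternating, then $\rx_C$ is empty and we have passed $e$, so all of $P(e)$ is filled by (a). No ask is possible, so $\ry_e$ is again filled, say with $\vec b$. If the auxiliary formula is quantifier-free, it evaluates to $\bar A(\vec r_e,\vec b)\eta$, which is false.

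Finally, suppose we pass an $\exists$-inference with a quantifier-free auxiliary formula. If it is an instance, that formula is false by assumption. Otherwise it is an answer of a cut $C$, with tuple $\vec s$, and we are in the server of $C$. Then $C$ has a pending question $e$ or an open formal question $e$. By (I1) the auxiliary formula evaluates to $A(\vec r_e,\vec s)\eta$. This is false, since otherwise the sound run could be extended.
\end{proof}

\subsection{Optimality}
The next lemma completes the proof of Theorem~\ref{thm:upper}. It iterates a relation by a sequence of lemmas, in the manner of Orevkov~\cite{Ore82}.

\begin{lemma}\label{lem:optimal}
For $h\ge0$ and $k\ge1$ there is a proof with $h$ alternating cuts and at most $6k(h+1)$ existential inferences whose end-sequent has no Herbrand set with fewer than $2^{k^{h+1}}$ elements.
\end{lemma}
\begin{proof}
Take a constant $0$, unary function symbols $g_0,g_1$ and binary predicates $S_0,\dots,S_{h+1}$. The end-sequent consists of $\exists y\,S_{h+1}(0,y)$ and the formul\ae{}
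\begin{align*}
B&=\exists x\,\bigl(\bar S_0(x,g_0x)\land\bar S_0(x,g_1x)\bigr),\\
B_j&=\exists x_0\dotsm\exists x_k\,\bigl(S_j(x_0,x_1)\land\dots\land S_j(x_{k-1},x_k)\land\bar S_{j+1}(x_0,x_k)\bigr)\qquad(0\le j\le h).
\end{align*}
For each $j$ take fresh variables $\beta_0,\dots,\beta_k$, except that $\beta_0$ is $0$ when $j=h$. With $k+2$ existential inferences derive
\[
\bar S_j(\beta_0,\beta_1),\ \dots,\ \bar S_j(\beta_{k-1},\beta_k),\ \exists y\,S_{j+1}(\beta_0,y),\ B_j .
\]
For $l=k,\dots,1$ in turn, generalise $\beta_l$ to obtain $\forall y\,\bar S_j(\beta_{l-1},y)$, and treat this formula as follows. If $j=0$, cut it against a proof of $\exists y\,S_0(\beta_{l-1},y),B$ with three existential inferences. If $j>0$, infer $\exists x\forall y\,\bar S_j(x,y)$ from it. Afterwards contract repeated formul\ae{} and, if $j<h$, generalise $\beta_0$. Join the resulting $h+1$ proofs by cuts on $\forall x\exists y\,S_j(x,y)$ for $1\le j\le h$. Each of the $h+1$ parts has at most $4k+2\le6k$ existential inferences.

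Let $t$ be any of the $2^{k^{h+1}}$ closed terms of height $k^{h+1}$. Choose a map $\varphi$ on closed terms such that $\varphi(s)\in\{g_0s,g_1s\}$ for all $s$ and $\varphi^{k^{h+1}}(0)=t$. Interpret $S_j$ as the graph of $\varphi^{k^j}$. The only true instance of the end-sequent is then $S_{h+1}(0,t)$, so every Herbrand set contains it.
\end{proof}

%%=========================
\section{Independent cuts}\label{sec:family}
%%=========================
Fix $n,m\ge1$ and write $[n]=\{1,\dots,n\}$. Take a constant $0$, function symbols $f_1,\dots,f_m$ of arity $n$, and binary predicates $R_1,\dots,R_n$. We call the elements of $[n]$ \emph{colours}. For $i\in[n]$ put
\begin{gather*}
F_i=\forall x\exists y\,R_i(x,y),\qquad
E_i=\exists y\exists z\,\bigl(R_i(0,y)\land R_i(y,z)\bigr),\\
E_0=\exists x_1\dotsm\exists x_n\bigwedge_{i\in[n],\,a\in[m]}\bar R_i(x_i,f_a(\vec x)).
\end{gather*}

The proof $\chi$ of $F_1,\dots,F_n,E_0$ starts from the $nm$ axioms for the atoms $R_i(\alpha_i,f_a(\vec\alpha))$. It conjoins their negative literals and infers $E_0$ with the tuple $\vec\alpha$. From each $R_i(\alpha_i,f_a(\vec\alpha))$ it then infers $\exists y\,R_i(\alpha_i,y)$. Finally it contracts the $m$ copies of each of these formul\ae{} and generalises $\alpha_1,\dots,\alpha_n$.

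The proof $\kappa_i$ of $\bar F_i,E_i$ is
\[
\dfrac{\dfrac{\dfrac{\bar R_i(0,\beta_i),\ \bar R_i(\beta_i,\gamma_i),\ E_i}
{\bar R_i(0,\beta_i),\ \bar F_i,\ E_i}\ \forall,\exists}
{\bar F_i,\ \bar F_i,\ E_i}\ \forall,\exists}
{\bar F_i,\ E_i}\ \mathsf c
\]
where the top sequent comes from two axioms by $\land$ and two $\exists$-inferences. Its \emph{first question} has witness $0$ and its \emph{second question} has witness $\beta_i$.

Let $\pi_{n,m}$ be any of the $n!$ proofs of $E_0,\dots,E_n$ obtained by cutting $\chi$ against $\kappa_1,\dots,\kappa_n$ in some order. For $m=1$, read $R_i(x,y)$ as `$y>x$ and $y$ has colour $i$' and $f_1$ as the successor of the maximum. Then $\chi$ proves that some colour occurs infinitely often, and $\pi_{n,1}$ concludes that some colour occurs twice.

\begin{lemma}\label{lem:small}
The proof $\pi_{n,m}$ has $O(nm)$ inferences and dependency depth $1$. The set $K(\pi_{n,m})$ has at most $(n+1)(nm+1)^{n+1}$ elements, and its terms have height at most $n+1$.
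\end{lemma}
\begin{proof}
The number of inferences is clear from the construction. Every edge of the dependency graph starts at the register of a first question. So the depth is $1$ and no $\ry$-register is ever emptied. Each reply needs all $n$ of the $\rx$-registers to be filled. After two replies at the same cut, the $\rx$-register of that cut stays empty. A run therefore has at most $n+1$ replies. Each uses one of $nm$ answers and raises the maximal height of a stored term by at most one. The sequence of answers used determines the $\ry$-registers, and hence the value of each filled $\rx$-register. So it gives at most one value to each of the $n+1$ instances.
\end{proof}

For comparison we compute part of the language $L(\pi_{n,m})$ of~\cite{AHL16}; this computation is not used later. Number the colours so that the cut on $F_1$ is uppermost, and let $\chi_j$ be the sub-proof ending in the $j$-th cut, with $\chi_0=\chi$. The non-terminals of $\chi_j$ take values $\vec t=t_{j+1},\dots,t_n$ for the universal quantifiers of $F_{j+1},\dots,F_n$. The production for the $j$-th cut calls $\chi_{j-1}$ with a further value $t_j$, which may be $0$ or any witness for $F_j$ that $\chi_{j-1}$ returns on $0,\vec t$. Put $\Lambda_0(\vec t)=\{\vec t\}$ and
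\[
\Lambda_j(\vec t)=\Lambda_{j-1}(0,\vec t)\ \cup\bigcup_{\vec s\in\Lambda_{j-1}(0,\vec t),\ a\in[m]}\Lambda_{j-1}(f_a(\vec s),\vec t).
\]
By induction on $j$, for each $\vec s\in\Lambda_j(\vec t)$ the non-terminals of $\chi_j$ return the tuple $\vec s$ for $E_0$ and the witnesses $f_a(\vec s)$ for each remaining $F_l$. This nesting is a non-deterministic form of the product of selection functions~\cite{EO10}. The union is disjoint, so the sizes satisfy $\lambda_0=1$ and $\lambda_j=\lambda_{j-1}+m\lambda_{j-1}^2$. Hence $\size{L(\pi_{n,m})}\ge m^{2^n-1}$ for every order of the cuts.

A general reduction sequence need not follow this pattern. It may interleave the clients, treat different copies in different orders, and duplicate clients as well as servers. We show that this freedom helps little.

\begin{theorem}\label{thm:normal}
Let $\psi$ be a normal form of $\pi_{n,m}$. Then $H(\psi)$ contains a term of height at least $2^n-1$. If $m\ge n$, then $\size{H(\psi)}\ge(m/n)^{2^n-1}$.
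\end{theorem}

Theorem~\ref{thm:lower} follows from Lemma~\ref{lem:small} and Theorem~\ref{thm:normal} with $m=2n$. The bound on height also applies to the pigeonhole proof $\pi_{n,1}$.

%%=========================
\section{Value preservation}\label{sec:preservation}
%%=========================
To prove Theorem~\ref{thm:normal} we embed a tree in every reduct of $\pi_{n,m}$. Its nodes stand for copies of $\chi$, and its edges record that an answer of one copy is passed as a question to another. A numerical value of the tree anticipates the duplications still to come, and we show that it can be maintained through each reduction. Following paths through the duplications of cut elimination is an idea familiar from Carbone's work on logical flow graphs~\cite{Car99}. Our paths follow terms, not atoms.

\subsection{Trees and values}
We consider words over $[n]\times[m]$, ordered by the prefix relation $\le$, with empty word $\epsilon$. A \emph{tree} is a pair $(T,U)$ where $T$ is a finite, non-empty, prefix-closed set of words and $U$ assigns to each $w\in T$ a set of colours, subject to
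\[
w(i,a)\notin T\qquad\text{for all $i\in U(w)$ and $a\in[m]$.}
\]
One may think of $U(w)$ as the colours whose clients have yet to duplicate the copy $w$.

A \emph{distribution at} $v\in T$ is a function $\mu$ on $\{w\in T: w>v\}$ whose support is an antichain and which satisfies
\[
0\le\mu(w)\le m^{\size v-\size w},\qquad \sum_w\mu(w)\le1 .
\]
By recursion from the leaves define
\[
V(v)=2^{\size{U(v)}}+\max_\mu\sum_w\mu(w)V(w),
\]
where $\mu$ ranges over the distributions at $v$. These form a compact set, so the maximum exists. The \emph{value} of the tree is $V(\epsilon)$.

Let $i$ be a colour, let $X$ be a non-empty set of nodes $u$ with $i\in U(u)$, and let $u^*\in X$. Let $U^-$ be obtained from $U$ by removing $i$ at the nodes of $X$. The \emph{splitting} of $(T,U)$ at $(i,X,u^*)$ is the tree $(T',U')$ given by
\begin{gather*}
T'=T\cup\{u(i,a)v : u\in X,\ a\in[m],\ u^*v\in T\},\\
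U'(w)=U^-(w)\quad(w\in T),\qquad U'(u(i,a)v)=U^-(u^*v).
\end{gather*}
Thus each node of $X$ receives $m$ new children, and each new child carries a copy of the subtree of $(T,U^-)$ at $u^*$. This is well defined because $u$ is the longest prefix of $u(i,a)v$ in $T$.

\begin{lemma}\label{lem:split}
For all such $i$ and $X$ there is a $u^*\in X$ for which the splitting at $(i,X,u^*)$ has value at least that of $(T,U)$.
\end{lemma}
\begin{proof}
Fix a maximising distribution $\mu_v$ at each $v\in T$. Consider the random walk that moves from $v$ to $w$ with probability $\mu_v(w)$ and stops with the remaining probability. Then $V(v)$ is the expected sum of $2^{\size{U(w)}}$ over the nodes $w$ visited from $v$, including $v$. Let $W(v)$ be the expected sum of $2^{\size{U(w)}-1}$ over those visited nodes that lie in $X$. Choose $u^*\in X$ to maximise $V-W$, and put $b=V(u^*)-W(u^*)$.

Let $V'$ be the value function of the splitting. Using copies of the distributions $\mu_v$ in the new subtrees, we find $V'(u(i,a))\ge b$ for every new child.

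Since supports are antichains, at most one sequence of moves leads from a node $v$ to a node $w$, and it passes through every node between $v$ and $w$ that can be reached from $v$. For $u\in X$ let $\nu_u(w)$ be the probability that $w$ is the next node of $X$ visited after $u$. It follows that $\nu_u(w)\le m^{\size u-\size w}$ and that the support of $\nu_u$ is an antichain. Moreover
\[
W(u)=2^{\size{U(u)}-1}+\sum_w\nu_u(w)W(w).
\]
Spread the remaining mass $1-\sum_w\nu_u(w)$ evenly over the $m$ new children of $u$. Together with $\nu_u$ this is a distribution at $u$ in $T'$, because the new children have no extensions in $T$. By induction on $u\in X$, starting from the longest words, we obtain $V'(u)\ge W(u)+b$:
\[
V'(u)\ \ge\ 2^{\size{U(u)}-1}+\sum_w\nu_u(w)\bigl(W(w)+b\bigr)+\Bigl(1-\sum_w\nu_u(w)\Bigr)b\ =\ W(u)+b .
\]
By the choice of $u^*$ this is at least $V(u)$. At a node $v\in T\setminus X$ the set $U(v)$ is unchanged and $\mu_v$ is still a distribution. A second induction from the leaves gives $V'(v)\ge V(v)$ for all $v\in T$.
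\end{proof}

\begin{lemma}\label{lem:large}
Let $(T,U)$ be a tree in which every $U(w)$ is empty. Then $T$ contains a word of length at least $V(\epsilon)-1$. If $m\ge n$, then
\[
\sum_{w\in T}n^{-\size w}\ \ge\ (m/n)^{V(\epsilon)-1}.
\]
\end{lemma}
\begin{proof}
For a maximising $\mu$ we have $V(v)=1+\sum_w\mu(w)V(w)$. By induction, $V(v)-1$ is at most the height of the subtree at $v$, which gives the first claim.

Put $c=m/n\ge1$ and $Z(v)=\sum_{w\ge v}n^{\size v-\size w}$. We show $Z(v)\ge c^{V(v)-1}$ by induction from the leaves. For $w>v$ we have $n^{\size v-\size w}\ge c\,\mu(w)$. As the support of $\mu$ is an antichain,
\[
Z(v)\ \ge\ 1+\sum_w c\,\mu(w)Z(w)
\ \ge\ \Bigl(1-\sum_w\mu(w)\Bigr)c^0+\sum_w\mu(w)c^{V(w)}
\ \ge\ c^{\sum_w\mu(w)V(w)}
\]
by convexity. The last exponent is $V(v)-1$.
\end{proof}

\subsection{Embeddings}
No reduct of $\pi_{n,m}$ contains a weakening. Its cuts are on formul\ae{} $F_i$, formul\ae{} $\exists y\,R_i(t,y)$ and atoms. So weakening and Boolean reductions never apply.

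We \emph{mark} every occurrence of a formula $\bar F_i$ or $\forall y\,\bar R_i(t,y)$ with $0$, $1$ or $2$. In $\kappa_i$, the auxiliary formula of the contraction that comes from the first question is marked $1$, as are its quantified ancestors. The other auxiliary formula and its quantified ancestors are marked $2$. The principal formula and its descendants are marked $0$. In a reduction, every occurrence inherits the mark of the occurrence it comes from. The mark of a quantified cut is the mark of the cut formula of its client. A contraction is \emph{special} if its auxiliary formul\ae{} are marked $1$ and $2$, and \emph{ordinary} otherwise.

\begin{lemma}\label{lem:marks}
The following hold in every reduct of $\pi_{n,m}$.
\begin{enumerate}
\item Marks are constant along descent, except that the principal formula of a special contraction is marked $0$. An occurrence marked $0$ is of some $\bar F_i$ and is not principal in an $\exists$-inference.
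\item For each special contraction there is a variable $\beta$ which is the eigenvariable of an inference belonging to the auxiliary formula marked $1$, and the witness of an inference belonging to the auxiliary formula marked $2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both statements hold in $\pi_{n,m}$. The first is preserved because every inference of the reduced proof, other than a cut, is either a copy of an old one or a contraction of two occurrences with the same mark, if any. For the second, permutations and axiom reductions change nothing relevant, and contraction reductions are covered by Lemma~\ref{lem:copy}. The inferences removed by a quantifier reduction stand directly above their cut, so they belong to no auxiliary formula of a contraction. In particular, the variable replaced is not $\beta$.
\end{proof}

A \emph{channel} is a cut marked $1$, or an alternating cut marked $2$. Its \emph{active quantifier} is the one binding $y$ in the first case and the one binding $x$ in the second. Consider the inferences for the active quantifier that belong to a channel. Their witnesses are the \emph{inputs} of the channel, and their eigenvariables are its \emph{outputs}. The inputs come from one side of the cut and the outputs from the other.

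A \emph{selection} is a partial function $\sel$ that assigns to a channel one of its outputs. Given a selection, we write $s\rhd\alpha$, and speak of a \emph{step through} $D$, if $s$ is an input of $D$ and $\alpha=\sel(D)$. The reflexive and transitive closure of $\rhd$ is written $\rhd^*$.

An \emph{embedding} of a tree $(T,U)$ in a reduct consists of a selection and a tuple $\vec t_w=(t_{w,1},\dots,t_{w,n})$ for each $w\in T$, such that the following hold.
\begin{itemize}
\item[(E1)] $\vec t_w$ is the tuple of an instance of $E_0$.
\item[(E2)] If $w'=w(i,a)\in T$, then $f_a(\vec t_w)\rhd^*t_{w',i}$.
\item[(E3)] If $i\in U(w)$, then $t_{w,i}$ is the eigenvariable of an inference $J_{w,i}$ which introduces $F_i$ and belongs to a cut marked $0$. Moreover, each $f_a(\vec t_w)$ is the witness of an inference belonging to the auxiliary formula of $J_{w,i}$.
\end{itemize}
For each edge of $T$ we fix one sequence of steps as in (E2).

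A \emph{chain} is a sequence of steps $s_1\rhd\alpha_1,\dots,s_p\rhd\alpha_p$ in which $\alpha_l$ occurs in $s_{l+1}$ for all $l<p$. The steps along a path of $T$ that leads away from the root form a chain, because every component of $\vec t_w$ occurs in $f_a(\vec t_w)$. For the same reason, if the path starts at $w$, the term $s_1$ contains all components of $\vec t_w$.

A step $s\rhd\alpha$ through $D$ \emph{enters} a sub-proof $\rho$ if $\alpha$ is an eigenvariable of $\rho$ and $D$ does not lie in $\rho$.

\begin{lemma}\label{lem:noreturn}
If the first term $s_1$ of a chain contains an eigenvariable of $\rho$, then no step of the chain enters $\rho$.
\end{lemma}
\begin{proof}
Draw the proof with the input side of every channel on the left, and order its axioms from left to right. Let the $l$-th step go through $D_l$, and let $I_l$ be an inference that provides $s_l$ as an input of $D_l$. Choose an axiom $o_l$ above $I_l$. Then $o_l$ is on the input side of $D_l$. By regularity $I_{l+1}$ lies above the inference of $\alpha_l$, so $o_{l+1}$ is on the output side of $D_l$. Hence $o_1<o_2<\dotsb$, and $o_1$ is to the left of the output side of every $D_l$. Also by regularity, $o_1$ lies in $\rho$.

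Suppose the $l$-th step enters $\rho$. The inference of $\alpha_l$ lies both in $\rho$ and on the output side of $D_l$, so one of these two sub-proofs contains the other. Since $D_l$ is not in $\rho$, the output side contains $\rho$. It then contains $o_1$, a contradiction.
\end{proof}

In the next three lemmas $\psi$ is a reduct of $\pi_{n,m}$ with an embedding of $(T,U)$, and $\psi'$ is obtained from $\psi$ by one reduction at a cut $C$.

\subsection{Quantifier reduction}
\begin{lemma}\label{lem:quant}
If $\psi'$ is obtained by a quantifier reduction, then $(T,U)$ embeds in $\psi'$.
\end{lemma}
\begin{proof}
Let $\theta$ be the substitution of $t$ for $\alpha$ made by the reduction. By regularity we may regard it as applied to the whole proof, and $t\theta=t$. Take the tuples $\vec t_w\theta$, and keep the selection on all cuts that are still channels. Condition (E1) is clear. By Lemma~\ref{lem:marks}, $C$ is not marked $0$. So the inferences mentioned in (E3) survive and their eigenvariables differ from $\alpha$, which gives (E3).

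For (E2), suppose first that $C$ is a channel and the eliminated quantifier is its active one. Then $t$ is the only input of $C$ and $\alpha$ is its only output. A step through $C$ is therefore $t\rhd\alpha$, and it can be omitted because $t\theta=\alpha\theta$. In all other cases, the two inferences underlying a step $s\rhd\alpha'$ survive and $\alpha'\ne\alpha$, so $s\theta\rhd\alpha'\theta$ in $\psi'$.
\end{proof}

\subsection{Contraction reduction}
Let $\rho$, $\theta_k$ and $C_k$ be as in Section~\ref{sec:LK}. For each channel $D\ne C$ on which $\sel$ is defined, put
\begin{align*}
\sel'(D^k)&=\sel(D)\theta_k\quad(k=1,2)&&\text{if $D$ lies in $\rho$,}\\
\sel'(D)&=\sel(D)\theta_1&&\text{otherwise.}
\end{align*}
Lemma~\ref{lem:copy} gives the following for every step $s\rhd\alpha$ through a channel other than $C$:
\begin{equation}\label{eq:lift}
s\theta_1\rhd\alpha\theta_1\text{ in }\psi',\qquad\text{and}\qquad
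s\theta_2\rhd\alpha\theta_2\text{ in $\psi'$ if the step does not enter $\rho$.}
\end{equation}
Each tuple of the new embedding will be of the form $\vec t_w\theta_k$, so (E1) will hold by Lemma~\ref{lem:copy}.

\begin{lemma}\label{lem:ordinary}
If $\psi'$ is obtained by reducing an ordinary contraction, then $(T,U)$ embeds in $\psi'$.
\end{lemma}
\begin{proof}
The cuts $C_1$ and $C_2$ have the same mark as $C$, if any. So by Lemma~\ref{lem:copy} both $\vec t_w\theta_1$ and $\vec t_w\theta_2$ satisfy (E3) for $w$. It remains to choose between them so that (E2) holds.

If $\sel(C)$ is undefined, there are no steps through $C$. Take $\vec t_w\theta_1$ for all $w$ and apply \eqref{eq:lift}.

Suppose $\sel(C)=\alpha$ and $\rho$ is the input side of $C$. Number the two copies so that $\alpha$ is an output of $C_1$, and put $\sel'(C_1)=\alpha$. A step $s\rhd\alpha$ through $C$ then gives a step $s\theta_1\rhd\alpha=\alpha\theta_1$ through $C_1$. Again take $\vec t_w\theta_1$ for all $w$.

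Suppose finally that $\sel(C)=\alpha$ and $\rho$ is the output side. Put $\sel'(C_k)=\alpha\theta_k$ for $k=1,2$. For each input $s$ of $C$ fix an index $k(s)$ such that $s=s\theta_1$ is an input of $C_{k(s)}$. Follow each branch of $T$ from the root, applying $\theta_1$ to all tuples and terms until the first step $s\rhd\alpha$ through $C$. Replace this step by $s\rhd\alpha\theta_{k(s)}$, and apply $\theta_{k(s)}$ from then on. The renaming used at a node depends only on the path to that node, so the new tuples are well defined. The later steps of the branch form a chain whose first term contains $\alpha$, an eigenvariable of $\rho$. By Lemma~\ref{lem:noreturn} none of them enters $\rho$, and in particular none goes through $C$. So \eqref{eq:lift} applies to all of them, and (E2) holds.
\end{proof}

\begin{lemma}\label{lem:special}
If $\psi'$ is obtained by reducing a special contraction, then some tree of value at least that of $(T,U)$ embeds in $\psi'$.
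\end{lemma}
\begin{proof}
Here $C$ is a cut on some $F_i$ and is marked $0$, and $\rho$ is its server. In particular $C$ is not a channel. Number the copies so that $C_k$ is marked $k$. Both $C_1$ and $C_2$ are channels. Let
\[
X=\{w\in T: i\in U(w)\text{ and $J_{w,i}$ belongs to $C$}\},
\]
and let $U^-$ be obtained from $U$ by removing $i$ at the nodes of $X$. If $j\in U^-(w)$, then $J_{w,j}$ does not belong to $C$. So by Lemma~\ref{lem:copy} both $\vec t_w\theta_1$ and $\vec t_w\theta_2$ satisfy (E3) for the colours in $U^-(w)$. If $X$ is empty, the tuples $\vec t_w\theta_1$ embed $(T,U)$, by \eqref{eq:lift}.

Otherwise choose $u^*\in X$ by Lemma~\ref{lem:split}. We embed the splitting at $(i,X,u^*)$. Let $\beta$ be the variable that Lemma~\ref{lem:marks} provides for the reduced contraction. It is an output of $C_1$ and an input of $C_2$. The variable $\alpha=t_{u^*,i}$ is an eigenvariable of $\rho$, and $\alpha\theta_2$ is an output of $C_2$. Put
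\[
\sel'(C_1)=\beta,\qquad \sel'(C_2)=\alpha\theta_2,\qquad
\vec t'_w=\vec t_w\theta_1\quad(w\in T),\qquad
\vec t'_{u(i,a)v}=\vec t_{u^*v}\theta_2 .
\]
We have already checked (E1) and (E3). For (E2) there are three kinds of edge.

The edges of $T$ are covered by the first half of \eqref{eq:lift}.

Consider an edge from $u\in X$ to $u(i,a)$. By (E3) in $\psi$ and Lemma~\ref{lem:copy}, the term $f_a(\vec t_u)\theta_1$ is an input of $C_1$. Hence
\[
f_a(\vec t'_u)\ \rhd\ \beta\ \rhd\ \alpha\theta_2=t'_{u(i,a),i}.
\]

The remaining edges are copies of edges in the subtree of $T$ at $u^*$. The steps along a path from $u^*$ form a chain whose first term contains $\alpha$. By Lemma~\ref{lem:noreturn} none of them enters $\rho$, so the second half of \eqref{eq:lift} applies.
\end{proof}

\subsection{Remaining reductions and normal forms}
Permutations and axiom reductions leave the quantifier inferences, the quantified cuts, their marks and the relation of belonging unchanged. They therefore preserve embeddings.

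\begin{proof}[Proof of Theorem~\ref{thm:normal}]
The tree with $T=\{\epsilon\}$ and $U(\epsilon)=[n]$ has value $2^n$. It embeds in $\pi_{n,m}$ with $\vec t_\epsilon=\vec\alpha$ and the empty selection. By Lemmas~\ref{lem:quant}, \ref{lem:ordinary} and~\ref{lem:special} and the remark above, some tree $(T,U)$ of value at least $2^n$ embeds in the normal form $\psi$.

Since $\psi$ has no cuts, (E3) shows that every $U(w)$ is empty, and (E2) becomes
\begin{equation}\label{eq:final}
t_{w(i,a),i}=f_a(\vec t_w).
\end{equation}
By (E1), $(0,\vec t_w)\in H(\psi)$ for all $w\in T$. By \eqref{eq:final}, the maximal height of a component of $\vec t_w$ increases strictly along each branch. The claim about height now follows from Lemma~\ref{lem:large}.

Fix a tuple $\vec t$ and consider the words $w\in T$ with $\vec t_w=\vec t$. To each of them associate its sequence of colours, read backwards. By \eqref{eq:final}, the tuple at a node and the last colour of that node determine its last letter and the tuple at its parent. So if the sequence of $w$ is a prefix of the sequence of $w'$, then $w'=vw$ for some $v$ with $\vec t_v=\vec t_\epsilon$. Comparing heights gives $v=\epsilon$. The sequences are thus distinct and form a prefix-free set over an alphabet of size $n$. By Kraft's inequality,
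\[
\sum_{w\in T,\ \vec t_w=\vec t}n^{-\size w}\le1 .
\]
Summing over $\vec t$ and applying Lemma~\ref{lem:large}, we obtain for $m\ge n$
\[
\size{H(\psi)}\ \ge\ \sum_{w\in T}n^{-\size w}\ \ge\ (m/n)^{2^n-1}.\qedhere
\]
\end{proof}

%%=========================
\section{Conclusion}
%%=========================
The second exponential in the elimination of prenex $\Pi_2/\Sigma_2$ cuts has two sources. One is dependency between lemmas, which by Lemma~\ref{lem:optimal} every method of extraction has to pay for. The other is the restarting of independent clients, caused by ordering the cuts in a grammar or by duplicating sub-proofs in a reduction. The set $K(\pi)$ avoids this second cost, and on the proofs $\pi_{n,2n}$ no reduction strategy does.

The lower bound concerns the reductions of Section~\ref{sec:LK} and counts all instances in a normal form. It does not exclude that a large Herbrand set obtained in this way has a small valid subset. We do not know whether a local rule for sharing answers between sub-proofs would allow cut reduction to attain the bound of Theorem~\ref{thm:upper}. Nor do we know whether bounded dependency depth saves an exponential for cut formul\ae{} with more quantifier alternations.

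\end{document}
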